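# Communication Limits of Sparse Linear Discriminant Analysis with Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear discriminant analysis (LDA) is usually fit by reweighted iterations, and much effort has gone into choosing the penalty that drives them. In the standard algorithms, features interact only through small aggregates such as an $N\times N$ kernel matrix. At finite precision these algorithms are therefore communication protocols between blocks of features.

We analyze all such protocols for $K$ Gaussian classes, with $D$ standardized relevant features placed at random among $p$ and the rest independent noise. For a fixed model with nonsingular within-class covariance, $N\sim c\log p$ samples, a slowly growing number of blocks and $p^\nu$ bits ($0<\nu<1$), we determine the limiting optimal test error for all but finitely many $c$. It is the Bayes error of an explicit subset of features, and a pooled form of stepwise selection attains it without knowing the model parameters. In this setting, no reweighting scheme that exchanges $p^{o(1)}$ bits asymptotically beats forward selection.

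The lower bound uses no complexity assumption. When the total covariance has bounded norm, it extends to singular models and to $D\le p^\theta$ for a small $\theta>0$.

## 1 Introduction

LDA assigns a feature vector to one of $K$ classes using $L=K-1$ linear projections. Let $X$ be the $N\times p$ training matrix, with columns $x_i$. Let $Y$ be the $N\times K$ class indicator matrix and $P_Y$ the projection onto its range. When $p>N$, a common approach is penalized optimal scoring (Clemmensen et al., 2011; Merchante et al., 2012),

$$\min_{B,\Theta}\ \tfrac1N\|Y\Theta-XB\|_F^2+\lambda\phi(B)\quad\text{s.t. }\Theta^\top Y^\top Y\Theta=I, \tag{1}$$

where $\phi$ favors sparsity.

Wu, Wipf and Yun (2015) asked which formulation and which penalty should be preferred. They argued for (1), gave reweighted algorithms whose cost per iteration is linear in $p$, and recommended a penalty derived from the relevance vector machine (RVM). Their Theorem 3 shows that a noiseless RVM problem has a single, maximally sparse stationary point however large $p$ is. Besides spark and conditioning assumptions, it requires the number of relevant features to satisfy $D\le L$.

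This leaves open how much a better penalty could gain, particularly when $D>L$. We answer this by bounding the whole family of algorithms at once.

**Model.** Labels are i.i.d. with fixed probabilities $\pi_1,\dots,\pi_K>0$. The relevant features are indexed by $S=\{1,\dots,D\}$ and have law $\mathcal N(\mu_k,\Sigma_w)$ in class $k$. They are standardized: $\sum_k\pi_k\mu_k=0$, and

$$\Sigma_t=\Sigma_w+\Sigma_b,\qquad \Sigma_b=\sum_k\pi_k\mu_k\mu_k^\top,$$

has unit diagonal. A hidden, uniformly random injection $\sigma:S\to\{1,\dots,p\}$ gives their positions. All other features are independent $\mathcal N(0,1)$ noise.

We observe $N$ labeled rows and must classify one further test row. For $R\subseteq S$, let $e(R)$ be the Bayes error using only the features in $R$. Let $P_R$ be the model in which every feature outside $R$ is replaced by noise, so that $P_S$ is the true model.

Section 2 identifies what the existing algorithms have in common and reviews known lower bounds. Section 3 gives a general lower bound and the exact tradeoff for fixed models. Section 4 describes the algorithm that attains it, and Section 5 works out examples, including the boundary $D=L$. Proofs are in the supplement that follows the references.

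## 2 The Scope of Existing Algorithms and Analyses

### 2.1 What the Algorithms Share

The reweighted $\ell_2$ iteration of Wu et al. (2015) keeps a variance $\gamma_i$ for each feature and forms $G=\sum_i\gamma_ix_ix_i^\top$. With the RVM penalty, the updates are

$$\beta^i\leftarrow\gamma_ix_i^\top(\lambda NI+G)^{-1}Y\Theta,\qquad \gamma_i\leftarrow\tfrac1L\|\beta^i\|^2+\gamma_i-\gamma_i^2x_i^\top(\alpha I+G)^{-1}x_i,$$

where $\beta^i$ is row $i$ of $B$. Feature $i$ sees the other features only through $G$.

More generally, in each iteration of an **aggregation algorithm**, every feature emits $M$ integers of $w$ bits, and their coordinatewise sums or maxima are published. The emitted integers may be arbitrary functions of the feature's column (test entry included), its index, the training labels, shared random bits and all earlier aggregates. The output is computed from the public information.

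This class includes fixed-point implementations of:

- the iteration above, and its analogue for any separable penalty or any penalty that is a function of $G$;
- the update of $\Theta$, which needs only $XB$;
- reweighted $\ell_1$ methods for these penalties with first-order inner solvers, counting inner iterations;
- greedy pursuits and message passing with separable denoisers.

An iterate with at most $NL$ nonzero rows can also be published in full, after which the weights may depend on it in any way. The final classifier may be dense, since applying it to the test row is one more sum.

We prove lower bounds for a larger class. Split the columns into $m$ blocks whose sizes differ by at most one. In a **protocol**, the blocks append bits to a public transcript. The transcript so far determines which block writes next. Each bit is an arbitrary measurable function of that block's columns, the transcript, the training labels and shared random bits. The output is computed from the last three. A protocol may know all model parameters except $\sigma$, and its local computation is unlimited.

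**Lemma 1.** *For any $m$, an aggregation algorithm with $T$ iterations can be run as a protocol with $O(TmM(w+\log p))$ bits.*

Indeed, each block publishes its partial sums and maxima. Likewise, $T$ passes over the columns that carry $s$ bits of shared memory cost at most $Tms$ bits, which covers cyclic coordinate descent. By contrast, forming all of $X^\top X$ or searching all subsets is not a low-communication operation.

### 2.2 What Existing Lower Bounds Cover

Gaynanova (2020) proves upper bounds for group-Lasso optimal scoring. Most of the relevant lower bounds concern sparse regression and a particular kind of method.

Zhang et al. (2017) construct designs on which every separable penalty has a bad local minimum. Celentano and Montanari (2022) treat convex penalties. Celentano et al. (2020) treat first-order methods run for a fixed number of iterations, with $N$ proportional to $p$. Gamarnik and Zadik (2022) and Chen et al. (2024) establish obstacles to local search and local Markov chains, and Bandeira et al. (2022) analyze low-degree polynomial tests. These results do not cover a design-dependent, non-separable reweighting rule run for a power of $p$ iterations.

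Communication and memory bounds for sparse problems usually divide the data by *samples* (Steinhardt & Duchi, 2015; Braverman et al., 2016; Dagan & Shamir, 2018). The parties' inputs are then independent given the parameter. Here the data are divided by *features*, and the relevant columns can be strongly dependent, even linearly dependent given the labels.

Our proofs borrow the rectangle property of protocols and the superadditivity of information, as used for set disjointness by Bar-Yossef et al. (2004). Minimization over subsets also governs thresholds without a budget, both for joint sparse recovery (Jin & Rao, 2013) and for planted subgraphs (Mossel et al., 2023). To our knowledge, the budget-dependent characterization below is new.

## 3 Limits That Hold for Every Protocol

Write $\Sigma_w[A]$ for the principal submatrix on $A\subseteq S$, and $A+j$ for $A\cup\{j\}$. Define

$$J(A)=\frac{N}{2\log p}\log\frac1{\det\Sigma_w[A]},\qquad J(H\mid R)=J(H\cup R)-J(R), \tag{2}$$

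with $J(\emptyset)=0$. Thus $J(A)$ is the evidence that the columns in $A$ are not noise, measured in units of $\log p$, the cost of locating one column. When $\Sigma_t=I$, the determinant is the population value of Wilks' lambda.

### 3.1 A General Lower Bound

Call a pair $R\subseteq A\subseteq S$ with $J(R)<\infty$ a **$(\nu,\epsilon)$-barrier** if, for all $H\subseteq A\setminus R$ and $j\in S\setminus A$,

$$(1+\epsilon)J(H\mid R)\le|H|, \tag{3}$$

$$(1+\epsilon)J(H+j\mid R)\le|H|+1-\nu. \tag{4}$$

Condition (3) is required even if $A=S$. It says that the features in $A\setminus R$ cannot pay for their own locations. Condition (4) says that adding any one feature from outside $A$ leaves a deficit of at least $\nu$. Groups containing two or more features from outside $A$ are unrestricted, and their evidence may be infinite.

**Theorem 1.** *Fix $\kappa\ge1$ and $\nu,\epsilon\in(0,1)$. There is $\theta=\theta(\nu,\epsilon,\kappa)>0$ with the following property. Take any sequence of models with*

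$$p,N\to\infty,\qquad D\le p^\theta,\qquad\|\Sigma_t\|_2\le\kappa,\qquad m/D^2\to\infty,$$

*each with a $(\nu,\epsilon)$-barrier $(R,A)$. For every protocol with at most $p^\nu$ bits:*

*(a) The joint laws of the labels (test label included), random bits and transcript under $P_S$ and $P_R$ are at total variation distance $o(1)$.*

*(b) The test error is at least $e(R)-o(1)$.*

*(c) Any output list of at most $p^\nu$ columns misses all of $\sigma(S\setminus A)$ with probability $1-o(1)$.*

Features in $A\setminus R$ are lost for lack of evidence. Features outside $A$ are lost for lack of communication. Each of them alone barely changes the probability of a typical transcript, and the rectangle property forces these changes to multiply, however dependent the features are.

Parts (a) and (c) also hold for Gaussian linear regression. There the label is replaced by a centered response that is jointly Gaussian with the relevant features, and $\Sigma_w$ is their covariance given the response.

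### 3.2 The Exact Tradeoff for Fixed Models

Now fix $D$, the means and $\Sigma_w\succ0$, and let $N/\log p\to c\in(0,\infty)$. Use this limit in (2). For $j\notin A$, set

$$\delta(A)=|A|-J(A),\qquad a(j\mid A)=\min_{H\subseteq A}\delta(H+j)-\min_{H\subseteq A}\delta(H). \tag{5}$$

Informally, $p^{a(j\mid A)}$ noise columns look as promising as feature $j$ when only the relevant features in $A$ are available to help.

Call $(c,\nu)$ **noncritical** if no two values of $\delta$ differ by exactly $\nu$ and sets of different sizes have different values of $\delta$. For each $\nu\in(0,1)$, this excludes only finitely many $c$.

Two sets are now defined in turn.

1. Start from $A=\emptyset$ and repeatedly add any $j$ with $a(j\mid A)<\nu$. Call the final set $A_\nu$.
2. Let $R_\nu$ minimize $\delta$ over the subsets of $A_\nu$.

**Lemma 2.** *Let $(c,\nu)$ be noncritical. Then $A_\nu$ does not depend on the order of additions, and it is contained in every set to which step 1 can add nothing. For each $A$, the minimizer of $\delta$ over subsets of $A$ is unique, and it can only grow when $A$ grows.*

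**Theorem 2.** *Fix a model with $\Sigma_w\succ0$ and a noncritical pair $(c,\nu)$ with $0<\nu<1$. Let $N/\log p\to c$, $m\to\infty$ and $m=p^{o(1)}$. Then the least test error of a protocol with at most $p^\nu$ bits converges to*

$$e(R_\nu).$$

*The algorithm of Section 4.1 attains this limit. Apart from the data and the budget, it needs only a constant upper bound on $D$.*

The set $A_\nu$ consists of the features that can be placed on a shortlist within the budget. The set $R_\nu$ consists of those that can then be identified. A shortlisted feature can help shortlist others before it has itself been identified, which is why (5) minimizes over subsets.

## 4 An Algorithm That Attains the Limit

### 4.1 Pooled Stepwise Selection

Center each training column and scale it to unit norm. Let $D_0\ge D$ be a constant. For a set $F$ of at most $D_0$ columns, define

$$\hat\Lambda(F)=\det\big(X_F^\top(I-P_Y)X_F\big),\qquad\hat\delta(F)=|F|+\frac{N-K-D_0}{2\log p}\log\hat\Lambda(F).$$

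Put $s=\lfloor p^\nu/(mN^3)\rfloor$ and start with an empty pool.

1. Perform $D_0$ rounds. In each round, for every $b<D_0$ not exceeding the current pool size, give each column $i$ outside the pool the score
$$\min\{\hat\delta(F+i):F\subseteq\text{pool},\ |F|=b\}.$$
For every such $b$, each block publishes its $s$ lowest-scoring columns. These join the pool at the end of the round.
2. Among subsets of the pool of size at most $D_0$, choose $\hat F$ to minimize $\hat\delta(F)+|F|/\sqrt N$.
3. Classify the test row by ordinary plug-in LDA on $\hat F$.

The procedure is related to iterative screening (Fan & Lv, 2008), and step 2 to the extended BIC (Chen & Chen, 2008). Step 1 scores a candidate against every small subset of the pool, so it never commits to a current model.

### 4.2 Special Case: Forward Selection

*Forward selection* starts from $F=\emptyset$. It adds the column that most decreases $\hat\delta(F)+|F|/\sqrt N$, and stops when no column decreases it or $|F|=D_0$. Its population version adds any $j$ with $J(j\mid A)>1$. Call the resulting set $R_0$.

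**Corollary 1.** *Fix a model with $\Sigma_w\succ0$ and let $N/\log p\to c$, where sets of different sizes have different values of $\delta$. Forward selection has test error at most $e(R_0)+o(1)$. Every protocol with $m\to\infty$ and $p^{o(1)}$ bits has test error at least $e(R_0)-o(1)$. So does every aggregation algorithm with $T,M,w=p^{o(1)}$.*

In this regime, none of the reweighting schemes of Section 2.1 improves on forward selection within $p^{o(1)}$ iterations, whatever its penalty. Restarts, continuation and cross-validation do not change this, provided their iterations are counted.

## 5 Worked Examples

**An abrupt transition.** Take two equally likely classes, $\Sigma_t=I$, and means $\pm(\sqrt{0.60},\sqrt{0.25},\sqrt{0.14})$. Let $c=1.8$.

*Table 1: Values of $\delta$ in the three-feature example.*

| $A$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
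|---|---|---|---|---|---|---|---|
| $\det\Sigma_w[A]$ | 0.40 | 0.75 | 0.86 | 0.15 | 0.26 | 0.61 | 0.01 |
| $\delta(A)$ | 0.175 | 0.741 | 0.864 | 0.293 | 0.788 | 1.555 | −1.145 |

Feature 1 can be shortlisted once $\nu>0.176$, but it cannot be identified alone. With its help, feature 2 can be shortlisted once $\nu>0.293$, rather than about $0.741$. Feature 3 then follows, and all three are identified together. The optimal error therefore tends to $1/2$ for $\nu<0.292$. For $\nu>0.293$ it tends to the full Bayes error, which is below $10^{-20}$.

**Many features of equal strength.** Let $\Sigma_t=I$, and suppose every diagonal entry of $\Sigma_b$ equals $h>0$, with $h$ bounded away from 1. Both $D$ and $h$ may vary with $p$. Put

$$N_\nu=\frac{2(1-\nu)\log p}{\log\frac1{1-h}}.$$

**Corollary 2.** *Fix $\nu,\epsilon\in(0,1)$.*

*(a) Suppose $N\le(1-\epsilon)N_\nu$ and the growth conditions of Theorem 1 hold. Then no protocol with $p^\nu$ bits beats the best constant classifier by more than $o(1)$. With probability $1-o(1)$, its list of at most $p^\nu$ columns contains no relevant feature.*

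*(b) Suppose $N\ge(1+\epsilon)N_\nu$ and $N,D,m=p^{o(1)}$. Then some protocol with $p^\nu$ bits outputs at most $p^\nu$ columns that include every relevant feature, with probability $1-o(1)$.*

In particular, let $\Sigma_b$ be a rank-$L$ projection with constant diagonal $h=L/D$. One exists for every $D\ge L$ by the Schur–Horn theorem. The classes are then exactly separable: after centering, $Y\Theta=XB$ has a solution with $D$ nonzero rows. If all classes occur in training and $N\ge D+2$, exhaustive search identifies these rows almost surely. Yet for $D>L$ the threshold under a budget is

$$N_\nu=\frac{2(1-\nu)\log p}{\log\frac D{D-L}}. \tag{6}$$

Suppose $N\to\infty$, $N=o(D\log p)$ and $D,M,w=p^{o(1)}$. Then an aggregation algorithm needs $p^{1-o(1)}$ iterations just to beat constant guessing by a fixed margin.

This obstruction is present at $D=L+1$ and disappears at $D=L$, the case covered by Theorem 3 of Wu et al. (2015). For $L=1$, large $D$ and small $\nu$, (6) approaches $2D\log p$, the familiar Lasso threshold (Wainwright, 2009).

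## 6 Conclusion

The structure that makes reweighted sparse LDA scale linearly in $p$ also limits what it can learn. For fixed Gaussian models and noncritical parameters, this limit is given exactly by the principal minors of the within-class covariance. Forward selection reaches it on subpolynomial budgets, and pooled stepwise selection reaches it on polynomial ones.

Three restrictions remain. The irrelevant features are independent. The resource being bounded is communication, so the results are not running-time bounds for arbitrary algorithms. For growing $D$, we have matched the lower bound only for shortlisting in equal-strength models.

## References

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A., and Zadik, I. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

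Braverman, M., Garg, A., Ma, T., Nguyen, H., and Woodruff, D. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

Celentano, M., Montanari, A., and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.

Chen, J. and Chen, Z. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 2008.

Chen, Z., Sheehan, C., and Zadik, I. On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. arXiv:2408.00746, 2024.

Clemmensen, L., Hastie, T., Witten, D., and Ersbøll, B. Sparse discriminant analysis. *Technometrics*, 2011.

Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.

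Fan, J. and Lv, J. Sure independence screening for ultrahigh dimensional feature space. *JRSS B*, 2008.

Gamarnik, D. and Zadik, I. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.

Gaynanova, I. Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *Bernoulli*, 2020.

Jin, Y. and Rao, B. D. Support recovery of sparse signals in the presence of multiple measurement vectors. *IEEE Trans. Inf. Theory*, 2013.

Merchante, L., Grandvalet, Y., and Govaert, G. An efficient approach to sparse linear discriminant analysis. *ICML*, 2012.

Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N., and Zadik, I. Sharp thresholds in inference of planted subgraphs. *COLT*, 2023.

Steinhardt, J. and Duchi, J. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

Wainwright, M. J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

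Wu, Y., Wipf, D., and Yun, J.-M. Understanding and evaluating sparse linear discriminant analysis. *AISTATS*, 2015.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, 2017.

# Supplement: Proofs

We write "w.h.p." for "with probability $1-o(1)$". Throughout, we condition on labels whose class counts are $(1+O(N^{-1/4}))N\pi_k$, which holds w.h.p.

## A A Likelihood Bound

Let $Q=\mathcal N(0,I_{N+1})$ be the law of a noise column, test entry included, and let $z_j$ be the column of relevant feature $j$. For $F\subseteq S\setminus R$ with $J(R\cup F)<\infty$, let $\ell_F$ be the density of $z_F$ relative to $Q^F$, given the labels and $z_R$.

**Lemma 3.** *There is $\eta=\eta(\epsilon,\kappa)\in(0,1)$ such that the following holds for all large $N$, uniformly in $F$ and $v$. Suppose $(1+\epsilon)J(F\mid R)\le v<\infty$. Let $g$ be any probability density relative to $Q^F$, possibly depending on the labels and $z_R$. Then*

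$$\Pr\big[g(z_F)>p^{(1-\eta)v}\big]\le2p^{-\eta v}.$$

*Proof.* Consider one row in class $k$. Given its $R$-coordinates, its $F$-coordinates have law $\mathcal N(u,V)$, where

$$\det V=\frac{\det\Sigma_w[R\cup F]}{\det\Sigma_w[R]},\qquad u\sim\mathcal N(\mu_{k,F},\Sigma_w[F]-V).$$

Both covariance matrices have norm at most $\kappa$. Let $v_1,v_2,\dots$ be the eigenvalues of $V$, let $u_r$ be the coordinates of $u$ in its eigenbasis, and take $0<t\le1/(8\kappa)$. A Gaussian integral shows that the row's likelihood ratio $\ell$ satisfies

$$\log\mathbb E[\ell^t\mid u]=\sum_r\left[-\frac t2\log v_r-\frac12\log\big(1+t(1-v_r)\big)+\frac{t(1+t)u_r^2}{2(1+t(1-v_r))}\right].$$

We use three elementary bounds:

- $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$;
- $(x-1)^2\le2\kappa(x-1-\log x)$ for $0<x\le\kappa$;
- $\log\mathbb Ee^{q\|u\|^2}\le q\,\mathbb E\|u\|^2/(1-2q\kappa)$ for $0\le q<1/(2\kappa)$.

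Together they give $\log\mathbb E\ell^t\le t(1+O(\kappa t))d_k$, where

$$d_k=\tfrac12\Big[\sum_r(v_r-1-\log v_r)+\mathbb E\|u\|^2\Big]\ge0.$$

Since $\Sigma_t$ has unit diagonal, $\sum_k\pi_kd_k=-\frac12\log\det V$. The rows are independent. Hence, for a small fixed $t=t(\epsilon,\kappa)$ and large $N$,

$$\mathbb E\,\ell_F(z_F)^t\le p^{t(1+\epsilon/2)J(F\mid R)}\le p^{t(1-\epsilon')v},\qquad\epsilon'=\frac{\epsilon}{2(1+\epsilon)}.$$

By Markov's inequality, $\ell_F(z_F)>p^{(1-\epsilon'/2)v}$ has probability at most $p^{-t\epsilon'v/2}$. Also $\mathbb E[g(z_F)/\ell_F(z_F)]=1$, so this ratio exceeds $p^{\epsilon'v/4}$ with probability at most $p^{-\epsilon'v/4}$. Take $\eta=t\epsilon'/2$, which is at most $\epsilon'/4$. ∎

For Gaussian regression, average over the responses instead of fixing them. Then $u\sim\mathcal N(0,\Sigma_t[F]-V)$, and the same calculation applies. Section B uses the distribution of the relevant columns only through Lemma 3 and the densities $\ell_F$, so it also proves the regression version of (a) and (c).

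## B Proof of Theorem 1

Put $\zeta=\eta(1-\nu)$ and $\theta=\zeta/10$. Let $\omega$ collect the labels, the shared random bits, $\sigma|_R$ and $z_R$. Under $P_R$ and given $\omega$, the columns outside $\sigma(R)$ are i.i.d. with law $Q$.

Define an auxiliary experiment $\tilde P$ as follows. Draw $\omega$, $\sigma$ and all of $z_1,\dots,z_D$ as in the true model. Insert only the $z_j$ with $j\in A$ into the data matrix $\mathbf X$, and fill every other position with fresh noise. Then $\mathbf X$ has law $P_A$. Unless indicated otherwise, probabilities below refer to $\tilde P$.

**Step 1: two likelihood ratios.** Write $U=A\setminus R$. For $j\notin A$, define

$$Z=\operatorname*{avg}_\rho\ \ell_U(\mathbf X_\rho),\qquad Z_j=\operatorname*{avg}_\rho\ \ell_{U+j}(\mathbf X_\rho,z_j),$$

where $\rho$ ranges over injections from $U$ to the positions outside $\sigma(R)$. These densities exist by (3) and (4). Given $\omega$, the variable $Z$ is the density of $\mathbf X$ under $P_A$ relative to $P_R$. The ratio $Z_j/Z$ is the conditional density of $z_j$ relative to $Q$, given $(\omega,\mathbf X)$.

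The *pattern* of $\rho$ records which elements of $U$ it sends into $\sigma(U)$, and where. There are at most $D^{2b}$ patterns involving $b$ elements. Each accounts for a fraction at most $(2/p)^b$ of all injections.

Consider a pattern whose image is $\sigma(H)$, with $|H|=b$. Averaging $\ell_U(\mathbf X_\rho)$ over the noise columns leaves $g(z_H)$, where $g$ is a probability density determined by the pattern. Indeed, $g$ is a marginal of $\ell_U$ with its arguments relabeled. In the same way, $\ell_{U+j}(\mathbf X_\rho,z_j)$ averages to $g'(z_{H+j})$ for a probability density $g'$.

Apply Lemma 3 with (3) and (4). Simultaneously for all patterns and all $j\notin A$,

$$g(z_H)\le p^{(1-\eta)b}\quad(b\ge1),\qquad g'(z_{H+j})\le p^{(1-\eta)(b+1-\nu)}\quad(b\ge0), \tag{7}$$

except with probability at most

$$2\sum_{b\ge1}D^{2b}p^{-\eta b}+2Dp^{-\zeta}\sum_{b\ge0}D^{2b}p^{-\eta b}=o(1).$$

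Write $Z=Z'+Z''$, where $Z'$ is the contribution of the empty pattern. Then $\mathbb EZ'\le1$. On the event (7), averaging over the noise columns gives

$$\mathbb E_{\rm noise}Z''\le\sum_{b\ge1}(2D^2p^{-\eta})^b=o(1),\qquad\mathbb E_{\rm noise}Z_j\le2p^{1-\nu-\zeta}.$$

By Markov's inequality and a union bound, $Z''\to0$ in probability, and w.h.p.

$$Z_j\le p^{1-\nu-\zeta/2}\quad\text{for all }j\notin A. \tag{8}$$

**Step 2: $P_A$ is close to $P_R$.** Choose $r\to0$ so that $\mathcal G=\{Z''\le r\}$ holds w.h.p. Since $\mathbb E[1/Z]=1$,

$$\mathbb E\big[(Z+Z^{-1}-2)\mathbf 1_{\mathcal G}\big]\le(1+r)+1-2\tilde P(\mathcal G)=o(1).$$

The integrand equals $(Z-1)^2/Z$ on $\mathcal G$, so $Z\to1$ in probability. Thus the laws of $(\omega,\mathbf X)$ satisfy

$$\mathrm{TV}(P_A,P_R)=\mathbb E(1-1/Z)_+=o(1). \tag{9}$$

**Step 3: a short transcript constrains few columns.** Pad all transcripts to length $\lfloor p^\nu\rfloor$. Call a transcript $\tau$ *typical* if $P_R(\tau\mid\omega)\ge e^{-2p^\nu}$. There are at most $2^{p^\nu}$ transcripts, so the realized one is typical w.h.p. under $P_R$. By (9), the same holds under $\tilde P$.

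For typical $\tau$ and $i\notin\sigma(R)$, put

$$f_i(x)=\frac{P_R(\tau\mid\omega,\ x_i=x)}{P_R(\tau\mid\omega)}.$$

The numerator is defined for every $x$ by integrating out the other columns. The function $f_i$ is the density of column $i$ given $(\omega,\tau)$ under $P_R$. Relative entropy with respect to a product measure is superadditive over coordinates, so

$$\sum_i\mathbb E_Q[f_i\log f_i-f_i+1]\le\log\frac1{P_R(\tau\mid\omega)}\le2p^\nu.$$

The integrand is nonnegative, and it is at least $\xi^2/2$ where $f_i<1-\xi$. Therefore

$$\sum_iQ(f_i<1-\xi)\le4p^\nu/\xi^2. \tag{10}$$

Fix $j\notin A$. The functions $f_i$ are determined by $(\omega,\mathbf X)$. Given these and $z_j$, the position $\sigma(j)$ takes each value with probability at most $2/p$. Consider the event that

- $\tau$ is typical,
- $Z_j/Z\le2p^{1-\nu-\zeta/2}$, and
- $f_{\sigma(j)}(z_j)<1-\xi$.

Integrating over $z_j$ with its conditional density $Z_j/Z$ and using (10), this event has probability at most

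$$2p^{1-\nu-\zeta/2}\cdot\frac2p\cdot\frac{4p^\nu}{\xi^2}=\frac{16p^{-\zeta/2}}{\xi^2}.$$

Take $\xi=p^{-\zeta/6}$ and sum over $j$. Since $Dp^{-\zeta/6}\to0$, (8) and $Z\to1$ show that w.h.p. $\tau$ is typical and

$$f_{\sigma(j)}(z_j)\ge1-\xi\quad\text{for all }j\notin A. \tag{11}$$

**Step 4: inserting the remaining features.** With probability at least $1-D^2/m$, all relevant positions lie in different blocks. Fix $(\omega,\sigma,z_S)$ with this property. Let $q_S(\tau)$ and $q_A(\tau)$ be the conditional transcript probabilities under $P_S$ and $\tilde P$.

The inputs that produce $\tau$ form a Cartesian product over blocks, because each bit constrains only the block that wrote it. Conditionally, the blocks are independent in both experiments, so both probabilities factor over blocks.

The factors differ only for blocks containing some $\sigma(j)$ with $j\notin A$. Such a block is pure noise under both $\tilde P$ and $P_R$. Inserting $z_j$ therefore multiplies its factor by $f_{\sigma(j)}(z_j)$. For typical $\tau$, this gives

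$$q_S(\tau)=q_A(\tau)\prod_{j\notin A}f_{\sigma(j)}(z_j).$$

By (11), the product is at least $1-D\xi=1-o(1)$ w.h.p. under $\tilde P$. The variables $(\omega,\sigma,z_S)$ have the same law in both experiments. Hence the laws of $(\omega,\sigma,z_S,\tau)$ satisfy

$$\mathrm{TV}(P_S,\tilde P)=\tilde{\mathbb E}\Big(1-\frac{q_S(\tau)}{q_A(\tau)}\Big)_+=o(1). \tag{12}$$

Equations (9) and (12) prove (a). Under $P_R$, no classifier has error below $e(R)$, even if it is told $\sigma$, which proves (b). Under $\tilde P$, a list of $p^\nu$ columns meets $\sigma(S\setminus A)$ with probability at most $2Dp^{\nu-1}=o(1)$. Together with (12), this proves (c). ∎

## C Proofs for Fixed Models

**Proof of Lemma 2.** By the Hadamard–Fischer inequality, $A\mapsto\log\det\Sigma_w[A]$ is submodular. So is $\delta$:

$$\delta(F\cup F')+\delta(F\cap F')\le\delta(F)+\delta(F'). \tag{13}$$

If two distinct subsets of $A$ minimized $\delta$, their union and intersection would too. These have different sizes, which contradicts noncriticality.

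Now let $A\subseteq A'$ have minimizers $R$ and $R'$. Since $\delta(R\cap R')\ge\delta(R)$, (13) gives $\delta(R\cup R')\le\delta(R')$. By uniqueness, $R\subseteq R'$.

Next let $j\notin A'$, and let $H\subseteq A$ minimize $\delta(H+j)$. Then

$$a(j\mid A')\le\delta\big((H\cup R')+j\big)-\delta(R')\le\delta(H+j)-\delta(H\cap R')\le a(j\mid A).$$

So if nothing can be added to $A'$, a process that starts inside $A'$ never leaves it. This proves the containment claim, and independence of the order follows. ∎

**Proof of Theorem 2.** *Lower bound.* Write $R=R_\nu$. For $H\subseteq A_\nu\setminus R$, we have $\delta(R\cup H)>\delta(R)$ if $H\ne\emptyset$. For $j\notin A_\nu$, we also have $\delta((R\cup H)+j)-\delta(R)>\nu$. These are finitely many strict inequalities. Hence $(R_\nu,A_\nu)$ is a $(\nu,\epsilon)$-barrier for some $\epsilon>0$ and all large $p$, and Theorem 1(b) applies.

*Counting competing sets.* Identify the relevant features with their positions. By the law of large numbers, $\hat\delta(H)\to\delta(H)$ in probability for every $H\subseteq S$.

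Let $E$ be a fixed set of noise columns with $|H|+|E|\le D_0$. A centered, normalized noise column is uniform on the unit sphere of $\mathbf 1^\perp$. Adding it multiplies $\hat\Lambda$ by its squared distance from the span of $Y$ and the earlier columns. Thus $\hat\Lambda(H\cup E)/\hat\Lambda(H)$ is a product of independent variables with laws

$$\mathrm{Beta}\Big(\frac{N-K-|H|-r+1}2,\ \frac{K+|H|+r-2}2\Big),\qquad r=1,\dots,|E|.$$

Put $t=(N-K-D_0)/2$. Each first parameter is at least $t+1/2$, and each second parameter is bounded. The beta integral therefore bounds each moment of order $-t$ by $N^{O(1)}$.

There are at most $p^g$ noise sets of size $g$. By Markov's inequality, there is a constant $C$ such that w.h.p.

$$\sum_{E:\ |H|+|E|\le D_0}p^{-\hat\delta(H\cup E)}\le N^Cp^{-\hat\delta(H)}\quad\text{for every }H\subseteq S. \tag{14}$$

This event covers all sets at once, so it applies to the adaptively chosen pool.

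*Growth of the pool.* Let $A$ be the set of relevant features in the pool at the start of a round. Suppose $a(j\mid A)<\nu$ for some $j\notin A$, and let $H\subseteq A$ minimize $\delta(H+j)$. For $b=|H|$, the score of $j$ is at most $\hat\delta(H+j)$.

Each noise column $i$ outside the pool that scores at least as well gives a set $F+i$ with $\hat\delta(F+i)\le\hat\delta(H+j)$. The relevant part of this set lies in $A$. Different columns give different sets, because $i$ is the only member outside the pool. By (14), the number of such columns is at most

$$N^C\sum_{H'\subseteq A}p^{\hat\delta(H+j)-\hat\delta(H')}=p^{a(j\mid A)+o(1)}.$$

This is less than $s-D$, since $s=p^{\nu-o(1)}$. So $j$ enters the pool.

Each round therefore adds a relevant feature unless step 1 of Section 3.2 can add nothing to $A$. By Lemma 2, the final pool contains $A_\nu$.

*Final selection.* By (14), $\hat\delta(H\cup E)\ge\hat\delta(H)-O(\log N/N)$. The additional cost of $N^{-1/2}$ per column therefore excludes all noise columns. So w.h.p. $\hat F$ is the unique minimizer of $\delta$ among subsets of the relevant features in the pool. By Lemma 2, it contains $R_\nu$.

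Plug-in LDA is consistent on each of the finitely many subsets of $S$, and adding features cannot increase the Bayes error. The test error is thus at most $e(R_\nu)+o(1)$.

*Communication.* Round published entries to accuracy $1/p$, truncating test entries at $\pm p$. By (14), all the determinants $\hat\Lambda(F)$ are bounded below by a positive constant. Rounding therefore changes every $\hat\delta(F)$ by $O(N/p)$, which affects none of the estimates above. At most $D_0^2ms$ columns are published, each using $O(N\log p)$ bits. The total is $O(p^\nu/N)\le p^\nu$. ∎

**Proof of Corollary 1.** Every $j\notin R_0$ has $J(j\mid R_0)<1$. So $(R_0,R_0)$ is a barrier for sufficiently small $\nu$ and $\epsilon$, and Theorem 1 gives the lower bound for protocols. For aggregation algorithms, apply Lemma 1 with $m=\lceil\log p\rceil$.

By (14), forward selection w.h.p. never adds a noise column. It stops at a set $A\subseteq S$ with $J(j\mid A)<1$ for all $j\in S\setminus A$. By (13), $J(j\mid\cdot)$ is nondecreasing, so the population process cannot leave $A$. Hence $R_0\subseteq A$, and consistency of plug-in LDA finishes the proof. ∎

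## D Proofs for Section 5

**Proof of Corollary 2.** In (a), $J(\{j\})\le(1-\epsilon)(1-\nu)$ for every $j$. So $(\emptyset,\emptyset)$ is a $(\nu,\epsilon)$-barrier, and Theorem 1 applies.

For (b), publish the indices $i$ with $\hat\Lambda(\{i\})\le1-(1-\epsilon')h$, where $\epsilon'>0$ is a small constant. Stop if the budget is exhausted. By the beta moment bound in Section C, a noise column passes with probability at most

$$N^{O(1)}\big(1-(1-\epsilon')h\big)^{(N-K-1)/2}\le p^{-(1-\nu)(1+\epsilon/2)}.$$

So w.h.p. at most $p^{\nu-\Omega(1)}$ noise columns pass, which is within budget.

For a centered relevant column, Gaussian concentration places the between-class and within-class sums of squares within any fixed relative error of $Nh$ and $N(1-h)$. The failure probability is $e^{-\Omega(Nh)}\le p^{-\Omega(1)}$. Since $D=p^{o(1)}$, all relevant columns pass w.h.p. ∎

**Exhaustive search in the separable model.** Write $\Sigma_b=VV^\top$, where $V$ is $D\times L$ with orthonormal columns and no zero row. Since $\Sigma_wV=0$, the centered matrix $X_SV$ spans the class contrasts. The other $D-L$ directions of $X_S$ are independent Gaussian, so the centered $X_S$ has full column rank almost surely.

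It follows that no proper subset of $S$ spans the contrasts. Adding noise columns to such a subset, up to a total of $D<N-1$, almost surely does not capture a contrast that was outside its span. Thus $S$ is the only set of at most $D$ columns that fits the class scores exactly. ∎
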